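# How accurately can a sequential change-point test be calibrated in a Gaussian nonlinear model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the monitoring of a nonlinear regression with Gaussian errors, $m$ historical observations and a horizon proportional to $m$. The regressors are i.i.d. with a bounded density. The level error of a test is the largest distance between its false alarm probability, given the regressors, and the nominal level. Let $\delta_m^*$ be the smallest level error of a possibly randomized test that has power against changes of fixed size in the mean response. In a linear model $\delta_m^*=0$. We prove matching lower and upper bounds, valid with probability tending to one, in three nonlinear settings.

- For the usual growth and compartmental models with regressors in a compact subset of $(0,\infty)$, $\log\log(1/\delta_m^*)\asymp m$.
- For the growth model $b_1-e^{-b_2x}$ with centred normal regressors and known error variance, $\log\log\log(1/\delta_m^*)\asymp m$.
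- For a worst regression function of class $C^s$, $2\le s<\infty$, on a compact domain, $\log(1/\delta_m^*)\asymp m^2$.

In the first two settings, every test of exact level has power equal to its level. In the third, uniform power against changes of order $m^{-1/2}$ rules out a level error smaller than every power of $1/m$.

## 1. Introduction

We want to know how close to a prescribed $\alpha$ the false alarm probability of a sequential change-point test can be, in the model $Y_i=f(X_i;\beta_i)+\varepsilon_i$. A test is called similar if this probability does not depend on the unknown parameters.

In a Gaussian linear model similar tests are easy to find, because the studentized residuals have a known law given the regressors. The recursive residuals of Brown et al. (1975) rest on this fact. The monitoring schemes of Chu et al. (1996) and Horváth et al. (2004) can be calibrated exactly for the same reason. Hušková and Kirch (2012) give bootstrap critical values for unknown error distributions.

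Ciuperca (2013) extends the weighted CUSUM test and its bootstrap version to nonlinear models, and observes that the critical values now depend on the true parameter. In her simulations of a growth model and a compartmental model, the empirical sizes at nominal level 5% are below 1%. Later work treats general estimating functions (Kirch and Tadjuidje Kamgaing, 2015) and neural network fits (Bastian et al., 2026). Logarithmic detection delays for mean changes are obtained by Yu et al. (2023) and Bastian and Kutta (2025). Aue and Kirch (2024) give a survey. The level guarantees in this literature are asymptotic or conservative. In regular problems, iterating the bootstrap gains powers of the sample size (Beran, 1988), but this does not show where improvement must stop.

Given the regressors, a Gaussian nonlinear model is a curved exponential family. Similar tests under polynomial constraints were constructed by Wijsman (1958) and Linnik (1968); see also Kagan and Malinovsky (2013). A curved family can nevertheless be complete, as Messig and Strawderman (1993) show for quantal response models. Nearly similar tests have been computed in other problems by Moreira and Mourão (2016) and by van Garderen and van Giersbergen (2021). We know of no earlier bound on the attainable level error in nonlinear monitoring.

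We prove lower bounds that apply to every test, and we construct tests that attain their order. Under the smoothness assumed by Ciuperca (2013), there is a model in which any test with uniform power against changes of order $m^{-1/2}$ has a level error of at least a power of $1/m$. In her two examples with positive bounded regressors, exact calibration destroys all power, and the best level error against fixed changes is doubly exponentially small. In her growth example with normal regressors, and with the variance taken as known, it is triply exponentially small. The extra exponential comes from having regressors of both signs.

All our results are conditional on the regressors. This is the sense in which linear tests are exact, and the only one available for a fixed design. The conditioning matters, since a permutation test on i.i.d. pairs $(X_i,Y_i)$ is exact unconditionally. Our lower bounds also concern two-sided accuracy, and do not exclude conservative tests.

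Section 2 gives the assumptions. The lower bounds are stated in Section 3 and the matching tests in Section 4. Section 5 treats the examples. The proofs are in Section 6, and the lemmas they use are in the Appendix.

## 2. Model and notations

We observe
$$Y_i=f(X_i;\beta_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad n=m+T_m,$$
where $T_m/m\to T\in(0,\infty)$. The regressors are real, $f$ is known and continuous, and $\beta_i$ lies in a compact box $\Theta\subset\mathbb R^q$ with nonempty interior.

Under $H_0$, all $\beta_i$ equal an unknown $\beta^0$. Under $H_1$, the parameter changes from $\beta^0$ to $\beta^1$ after observation $m+k^0$. The size of the change is
$$\Delta=\big|\mathbb E f(X;\beta^1)-\mathbb E f(X;\beta^0)\big|.$$
The consistency theorem of Ciuperca (2013) assumes $\Delta>0$.

The following two assumptions hold throughout.

**(A1)** The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma$ in a compact interval $\Sigma\subset(0,\infty)$. If $\Sigma$ is a single point, the variance is known.

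**(A2)** The $X_i$ are i.i.d. with a bounded density, and are independent of the errors.

Each result uses some of the next four assumptions, in which $x$ ranges over the support of $X$.

**(A3)** $f$ is bounded, and is Lipschitz in $\beta$ uniformly in $x$.

**(A4)** The functions $f(x;\cdot)$ have uniformly bounded holomorphic extensions to a fixed complex neighbourhood of $\Theta$. This implies (A3).

**(A5)** The support of $X$ lies in $[x_-,x_+]\subset(0,\infty)$. For $b$ in a nondegenerate compact interval $I\subset(0,\infty)$, there are parameters $\beta(b)\in\Theta$ with
$$f(x;\beta(b))=f_0(x)+H(b^\kappa e^{-bx}).\tag{1}$$
Here $\kappa\in\{0,1\}$, $f_0$ is bounded, and $H$ is real analytic and nonconstant on an open interval containing $[0,\infty)$.

**(A6)** $f(x;\beta)=b_1-e^{-b_2x}$, $\Theta\subset\mathbb R\times(0,\infty)$ and $X\sim\mathcal N(0,\sigma_X^2)$.

Fix $\alpha\in(0,1)$ and a design $\mathbf x=(x_1,\dots,x_n)$. A *test* is a possibly randomized stopping rule $\tau\in\{1,\dots,T_m,\infty\}$, which may depend on $\mathbf x$. Its *level error* is
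$$\sup_{\beta^0\in\Theta,\ \sigma\in\Sigma}\big|\mathbb P_{H_0}(\tau<\infty\mid\mathbf x)-\alpha\big|.$$
Power is also conditional on $\mathbf x$. Statements made "with probability tending to one" refer to the design.

Let $\phi(\mathbf y)\in[0,1]$ be the probability of an alarm when the responses equal $\mathbf y$. For a given $\sigma$, put
$$\Phi(\mu)=\mathbb E\,\phi(\mu+\varepsilon)-\alpha,\qquad \mu\in\mathbb R^n .$$
Thus $\alpha+\Phi(\mu)$ is the power against the mean vector $\mu$.

Fix $p_0\in(\alpha,1)$, and fix $\Delta_0\in(0,1]$ small enough that changes of size $\Delta_0$ exist. We define $\delta_m^*$ as the infimum of the level errors of the tests whose power is at least $p_0$ against every change with $k^0\le T_m/2$ and $\Delta\ge\Delta_0$.

We use the usual notations $|a|$, $a!$, $z^a$ and $\partial^a$ for $a\in\mathbb N^n$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1=(1,\dots,1)$. The constants $c,C>0$ may change from line to line. They never depend on $n$, on the design or on the test.

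## 3. Lower bounds on the level error

In this section $\sigma\in\Sigma$ is fixed. The bounds therefore hold even for known variance. They also hold for any larger null hypothesis that contains these Gaussian errors.

The first theorem says that a similar test is no better than a coin toss.

**Theorem 3.1.** *Assume (A5) or (A6). Let $x_1,\dots,x_n$ be linearly independent over $\mathbb Q$, which is almost surely the case. If a test has level error zero, then $\phi=\alpha$ almost everywhere.*

Applying this to indicator functions shows that no nonconstant statistic has a null law, given $\mathbf x$, that is free of $\beta^0$. In particular, these models have no exact analogue of recursive residuals. The next theorem is a quantitative version.

**Theorem 3.2.** *For every $R>0$ there is a constant $C$ such that the following holds with probability tending to one. Every test with level error at most $\delta$ satisfies*
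$$|\Phi(\mu)|\le e^{-n}\qquad\text{whenever}\quad\sum_{i=1}^n\mu_i^4\le Rn,$$
*where*

*(i) $\delta=\exp(-e^{Cn})$ under (A5);*

*(ii) $\delta=\exp(-\exp(e^{Cn}))$ under (A6).*

When $f$ has only finitely many derivatives, the obstruction can be much stronger. It occurs arbitrarily close to the location model.

**Theorem 3.3.** *Let $X$ be uniform on $[0,1]$, $\Theta=[-2,2]$ and $\sigma=1$. Let $s\ge2$ be an integer and $\eta\in(0,1/2]$. There are a function $f\in C^s([0,1]\times\Theta)$, points $b_{n,k}\in[0,1]$ and a constant $C$ with the following properties.*

*(i) $\|f(x;b)-b\|_{C^s}\le\eta$. Moreover $f(x;b)=b$ if $b\le0$ or if $b$ is one of the $b_{n,k}$.*

*(ii) For each $n\ge2$, with probability at least $1-3/n$, the following holds for all integers $k\ge1$. Every test with level error at most*
$$\exp\{-Ck^2\log(e+en/k)\}$$
*satisfies $|\Phi(\mu)|\le2e^{-k}$ whenever $\|\mu-b_{n,k}\mathbf 1\|^2\le k/21$.*

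This model is identifiable, with $\partial f/\partial b\in[1/2,3/2]$ and a bounded second derivative. It therefore meets the regularity conditions that Ciuperca (2013) imposes under $H_0$.

A change from $b_{n,k}$ to $b_{n,k}+h/\sqrt m$ has $\|\mu-b_{n,k}\mathbf 1\|^2\le3h^2T_m/m$. Taking a large fixed $k$ gives the following corollary.

**Corollary 3.1.** *In the model of Theorem 3.3, for every $h>0$ there is $A<\infty$ such that the following holds with probability tending to one. Any test with power at least $p_0$ against all the changes $b^0\to b^0+h/\sqrt m$, with $b^0\in[0,1]$ and $k^0=1$, has level error at least $m^{-A}$.*

## 4. Tests attaining the lower bounds

We start from a self-normalized CUSUM that compares two windows, as in Bastian and Kutta (2025). For $\ell>0$, let $\tau_0$ be the first $k\le T_m$ such that, for some $d\le\min(k,m)$,
$$\Big(\sum_{i=1}^d(Y_{m+k-d+i}-Y_i)\Big)^2>12\,\ell\sum_{i=1}^d(Y_{m+k-d+i}-Y_i)^2.\tag{2}$$
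This rule is conservative. We correct its level by a randomized decision at the last observation, and the design is used only at that step.

**Theorem 4.1.** *Assume (A3). There are constants $c,C$ such that, for $n$ large and $C\log n\le\ell\le n$, with probability at least $1-Ce^{-\ell}$, there is a test with the following properties.*

*(i) Its level error is at most $\exp\{-c\ell^2/\log(en/\ell)\}$. Under (A4), this bound can be replaced by $\exp(-e^{c\ell})$.*

*(ii) For every $\sigma\in\Sigma$ and every change such that $d=\lceil C\ell/\Delta^2\rceil\le\min(m,T_m-k^0)$,*
$$\mathbb P(\tau\le k^0+d\mid\mathbf x)\ge1-Ce^{-\ell}.$$

**Remark 1.** Under (A4), a level error of $\exp(-m^A)$ is thus compatible with a delay of order $\log m/\Delta^2$, for every $A$. In the model of Theorem 3.3 accuracy costs much more. Let $e^{-cn^2}\le\delta\le n^{-C}$. By Theorems 3.3 and 4.1, the number of observations after a unit change that a test with level error $\delta$ needs in the worst case is $\sqrt{\log(1/\delta)}$, up to a factor of order $\sqrt{\log n}$.

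The difference between the two parts of Theorem 3.2 is real.

**Theorem 4.2.** *Assume (A6), with known variance. There is $c>0$ such that, with probability tending to one, there is a test with level error at most $\exp(-\exp(e^{cn}))$. Its power tends to one uniformly over the changes with $k^0\le T_m/2$ and $\Delta\ge\Delta_0$.*

The test of Theorem 4.2 takes its decision at the last observation. Combining the two sections gives the main conclusion.

**Corollary 4.1.** *The following bounds hold with probability tending to one.*

*(a) Under (A3), $\delta_m^*\le e^{-cm^2}$. In the model of Theorem 3.3, also $\delta_m^*\ge e^{-Cm^2}$.*

*(b) Under (A4) and (A5),*
$$\exp(-e^{Cm})\le\delta_m^*\le\exp(-e^{cm}).$$

*(c) Under (A6), with known variance,*
$$\exp(-\exp(e^{Cm}))\le\delta_m^*\le\exp(-\exp(e^{cm})).$$

## 5. Examples

### 5.1. Growth model

Let the regressors lie in a compact subset of $(0,\infty)$. The function $b_1-e^{-b_2x}$, with $b_2>0$, satisfies (A4). It satisfies (A5) with $\kappa=0$ and $H(z)=-z$.

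The logistic and Gompertz curves with positive parameters also satisfy both assumptions, with $H(z)=b_1/(1+b_2z)$ and $H(z)=b_1e^{-b_2z}$, where $z=e^{-b_3x}$. Corollary 4.1(b) applies to all three models, with known or unknown variance.

With the normal regressors simulated by Ciuperca (2013), the first model is (A6), and Corollary 4.1(c) applies when the variance is known.

### 5.2. Compartmental model

For $b_1e^{-b_1x}+b_2e^{-b_2x}$ with positive parameters, fix $b_2$ and take $\kappa=1$, $H(z)=z$. For regressors in a compact subset of $(0,\infty)$, Theorem 3.1 and Corollary 4.1(b) apply. The same is true with more compartments, or with free amplitudes.

### 5.3. Conclusion on the examples

In these examples exact calibration is incompatible with power, but the unavoidable error is far too small to observe. The tests of Section 4 serve to show that the lower bounds are sharp. They are obtained by duality and spend most of their level on a randomized alarm, so we do not propose them for practice (compare Perlman and Wu, 1999).

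Two cases remain open. For normal regressors and unknown variance, we have only the lower bound in the growth model. The compartmental model with normal regressors is not covered.

## 6. Proofs of the Theorems and of Corollary 4.1

**Proof of Theorems 3.1 and 3.2.** Under (A6), fix $b_1$. Then (1) holds with $f_0=b_1$, $H(z)=-z$, $\kappa=0$, and $I$ the range of $b_2$.

Consider a test with level error at most $\delta\in[0,1]$. Define
$$F(z)=\Phi\big((f_0(x_i)+H(z_i))_{i\le n}\big),\qquad G(b)=F\big((b^\kappa e^{-bx_i})_{i\le n}\big).$$
Then $|G|\le\delta$ on $I$. Let $\sum_ac_az^a$ be the Taylor series of $F$ at $0$. For an integer $D\ge1$, put
$$\lambda_a=\sum_ia_ix_i,\qquad G_D(b)=\sum_{|a|\le D}c_a\,b^{\kappa|a|}e^{-\lambda_ab}.$$
The last sum has at most $N=2^{n+D}$ terms.

Let $\gamma$ be the minimum of $1$ and of the distances $|\lambda_a-\lambda_{a'}|$, for $a\ne a'$ of degree at most $D$. Rational independence gives $\gamma>0$. A nonzero integer combination of the $X_i$ has a density bounded by the supremum of the density of $X$. A union bound therefore gives
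$$\mathbb P(\gamma<e^{-n}N^{-2})\le Ce^{-n}.\tag{3}$$

For Theorem 3.2, fix a large integer $A$. Steps 1 and 2 show that, for $\delta$ as in the theorem and with probability tending to one,
$$|F(z)|\le e^{C_1n}2^{-An}\qquad\text{for }\|z\|_\infty\le\rho/2,\tag{4}$$
where $C_1$ and $\rho$ do not depend on $A$. They also show that all $c_a$ vanish if $\delta=0$.

*Step 1: the case (A5).* Choose $\rho\in(0,1]$ so that $H$ is holomorphic near $\{|z|\le\rho\}$. Choose $B_0\ge\max(4,\max I)$ so that, for all $B\ge B_0$,
$$4Be^{-Bx_-/4}\le\rho,\qquad (B+1)e^{-(B-1)x_-}\le\rho\,e^{-Bx_-/2}\le\rho/2.$$

By Lemma 7.1, $|F|\le e^{C_0n}$ on the polydisc of radius $\rho$. For a suitable $C_0$, the function $G$ is holomorphic with the same bound on each disc $U_B=\{|b-2B|<7B/4\}$, $B\ge B_0$. This also holds on a thin neighbourhood of $[\min I,2B_0]$ that does not depend on the design.

Lemma 7.2(i) carries the smallness of $G$ from $I$ to $\{|b-B_0|\le B_0/4\}$. Inside $U_B$, it carries it from $[3B/4,5B/4]$ to $\{|b-2B|\le B/2\}$, with an exponent independent of $B$. Hence there is $\vartheta\in(0,1)$ such that, for $B=2^jB_0$,
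$$|G(b)|\le e^{C_0n}\delta^{\vartheta^{j+1}}\qquad\text{on }|b-B|\le1.$$
On this disc, Lemma 7.2(ii) gives $|G-G_D|\le e^{C_0n}e^{-BDx_-/2}$. Suppose that
$$\delta^{\vartheta^{j+1}}\le e^{-BDx_-/2}.\tag{5}$$

Fix $a$ with $|a|\le D$, and apply to $G_D$ the operator
$$\Big(\frac d{db}+\lambda_a\Big)^{\kappa|a|}\prod_{a'\ne a,\ |a'|\le D}\Big(\frac d{db}+\lambda_{a'}\Big)^{D+1}.$$
Its order is at most $M=(D+1)N$. The result is
$$c_a\,(\kappa|a|)!\,e^{-\lambda_ab}\prod_{a'\neq a}(\lambda_{a'}-\lambda_a)^{D+1}.$$
Cauchy's inequalities at $b=B$ give
$$|c_a|\le2e^{C_0n}\Big(\frac{M+Dx_+}\gamma\Big)^M\exp\{B(|a|x_+-Dx_-/2)\}.\tag{6}$$
If $\delta=0$, take $D>2|a|x_+/x_-$ and let $j\to\infty$. This gives $c_a=0$.

In general, take $D=\lceil2(Anx_++1)/x_-\rceil$. Outside the event in (3), inequality (6) gives $|c_a|\le\exp(e^{Cn}-B)$ for $|a|\le An$. We can thus choose $j$ of order $n$ so that these coefficients are at most $N^{-1}2^{-An}$. For this $j$, condition (5) holds when $\log(1/\delta)\ge e^{Cn}$ with $C$ large. Lemma 7.2(ii), at degree $An$, now gives (4).

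*Step 2: the case (A6).* Here $F$ is entire, and $|F|\le e^{C_0n}$ on the polydisc of radius $2$. By Lemma 7.1 and the law of large numbers, with probability tending to one, $|G|\le e^{C_0n}$ on the strip $|\operatorname{Re}b|<\max I+1$, for a suitable $C_0$.

Apply Lemma 7.2(i) from $I$ to the segment $[-\mathrm i,\mathrm i]$, and then by unit steps along the imaginary axis. For some $\vartheta\in(0,1)$ and all integers $j\ge1$,
$$|G(\mathrm it)|\le e^{C_0n}\delta^{\vartheta^j}\qquad\text{for }|t|\le j.$$
If $\delta=0$, then $G\equiv0$ and this holds for every design.

Take $j=\lceil2N/\gamma\rceil$, and suppose that $\delta^{\vartheta^j}\le2^{-D}$. Lemma 7.2(ii) gives $|G_D(\mathrm it)|\le2e^{C_0n}2^{-D}$ for $|t|\le j$.

Let $a$ maximize $|c_a|$ over $|a|\le D$. The mean of $G_D(\mathrm it)e^{\mathrm it\lambda_a}$ over $[-j,j]$ differs from $c_a$ by at most $N|c_a|/(j\gamma)\le|c_a|/2$. Therefore
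$$\max_{|a|\le D}|c_a|\le4e^{C_0n}2^{-D}.$$
If $\delta=0$, letting $D\to\infty$ shows that all $c_a$ vanish.

In general, take $D=An$. Outside the event in (3) we have $j\le e^{Cn}$, so it suffices that $\log(1/\delta)\ge\exp(e^{Cn})$ with $C$ large. Since $\sum_a2^{-|a|}=2^n$, we obtain (4) with $\rho=1$.

*Step 3: conclusion.* By the open mapping theorem, $H(\{|z|<\rho/2\})$ contains a closed disc of some radius $r>0$ about $H(0)$. If all $c_a$ vanish, the entire function $\Phi$ vanishes on an open set, hence everywhere. Completeness of the full normal location family gives Theorem 3.1.

For Theorem 3.2, put $\mu^\infty_i=f_0(x_i)+H(0)$ and $w=\mu-\mu^\infty$, so that $\sum w_i^4\le Cn$. Apply Hadamard's three lines theorem to
$$\zeta\mapsto\Phi\big((\mu_i^\infty+w_i(|w_i|/r)^\zeta)_{i\le n}\big),\qquad|\operatorname{Re}\zeta|\le1,$$
keeping constant the coordinates with $w_i=0$. Use (4) on the left boundary line and Lemma 7.1 on the right one. This gives
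$$|\Phi(\mu)|^2\le e^{C_1n}2^{-An}\exp\Big(\frac{\sum_iw_i^4}{2\sigma^2r^2}\Big).$$
The right side is at most $e^{-2n}$ when $A$ is large. ∎

**Proof of Theorem 3.3.** For $n\ge2$ and $k\ge1$, put $N=(e+en/k)^k$. Then $N\ge e^k(n+1)$ and $N\ge\binom{n+k}k$.

*Step 1: patterns.* Divide $[0,1]$ into $n^4$ equal cells. We claim that there are $N^3$ labellings of the cells by $\{0,\dots,k\}$ with the following property. For any ordered list of $n$ distinct cells and any $a\in\mathbb N^n$ with $|a|\le k$, one of the labellings gives these cells the labels $a_1,\dots,a_n$.

We use the standard random construction of universal sets (Kleitman and Spencer, 1973). Draw independent labels, with label $j$ having probability at least $(1-p)p^j$, where $p=k/(n+k)$. A given requirement is met with probability at least $(1-p)^np^k\ge1/N$. There are at most $n^{4n}N$ requirements. With $N^3$ independent labellings, the probability that some requirement is never met is at most $n^{4n}Ne^{-N^2}<1$. This proves the claim.

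Smooth each labelling within distance $n^{-6}$ of the cell endpoints. This gives functions $u_l$, $l\le N^3$, whose $j$th derivatives are at most $C_jkn^{6j}$. With probability at least $1-3/n$, the $x_i$ lie in distinct cells and outside the smoothing zones. On this event, for every $k$ and every $|a|\le k$, some $l$ satisfies $u_l(x_i)=a_i$ for all $i$.

*Step 2: the model.* To each pair $(n,k)$ assign a block of $N^3$ adjacent intervals, each of length $3N^{-7}$. Since $\sum_{n,k}3N^{-4}<1$, the blocks can be placed disjointly in $[0,1]$. Let $b_{n,k}$ be the left endpoint of the block.

Let $\chi_l$ be a smooth function supported in the interior of the $l$th interval, equal to $1$ on its middle third, with $j$th derivative at most $C_jN^{7j}$. For a small $\eta'\in(0,1]$, put $r=\eta'N^{-7s-2}$ and
$$f(x;b)=b+\sum_{n,k}\ \sum_{l\le N^3}r\,\chi_l(b)\,u_l(x).$$
Here $r$, $\chi_l$ and $u_l$ depend on $(n,k)$. The terms have disjoint supports, and their $C^s$ norms are at most $C\eta'/N$. Hence the series converges in $C^s$, and (i) holds for $\eta'$ small.

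*Step 3: the derivatives of $\Phi$.* Consider a test with level error at most $\delta=N^{-Ck}$, and put $\mu^0=b_{n,k}\mathbf 1$. Given $|a|\le k$, choose $l$ as in Step 1, and let $b'$ be the centre of the $l$th interval.

The entire function $g(b)=\Phi(b\mathbf 1+ra)$ is bounded by $\delta$ on the middle third of this interval. By Lemma 7.1, it is bounded by $2$ on $|b-b'|\le1/N$. Lemma 7.2(i) gives $|g|\le2\delta^\vartheta$ on $|b-b'|\le N^{-7}$, with an absolute constant $\vartheta$.

We have $|b_{n,k}-b'|\le N^{-3}$. The three circles theorem, with radii $N^{-7}$, $N^{-3}$ and $N^{-1}$, yields
$$|\Phi(\mu^0+ra)|\le2\delta^{\vartheta/3},\qquad|a|\le k.$$

The forward difference of $\Phi$ at $\mu^0$, of order $a$ and step $r$, equals $r^{|a|}$ times an average of $\partial^a\Phi$ over points within $\ell^1$ distance $kr$ of $\mu^0$. By Lemma 7.1, the first derivatives of $\partial^a\Phi$ are bounded by $\sqrt{(k+1)\,a!}$. For $C$ large, it follows that
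$$\frac{|\partial^a\Phi(\mu^0)|}{\sqrt{a!}}\le2\Big(\frac2r\Big)^k\delta^{\vartheta/3}+kr\sqrt{k+1}\le N^{-3},\qquad|a|\le k.$$

*Step 4: conclusion.* Let $\|w\|^2\le k/21$. Split the Taylor series of $\Phi$ at degree $k$, and apply the Cauchy–Schwarz inequality to each part. Step 3 and Lemma 7.1 give
$$|\Phi(\mu^0+w)|\le N^{-5/2}e^{\|w\|^2/2}+\Big(\sum_{j>k}\frac{\|w\|^{2j}}{j!}\Big)^{1/2}.$$
The first term is at most $e^{-k}$. The last sum is at most $e^{-3k}\exp(e^3\|w\|^2)\le e^{-2k}$. This proves (ii). ∎

**Proof of Theorem 4.1.** We apply Lemma 7.3 with $J=e^\ell$ and $\phi_0$ the indicator of $\{\tau_0<\infty\}$.

*Condition (a) of the lemma.* Permute any fixed vector $\mathbf y$ uniformly at random. Given the unordered pairs that appear in (2), the signs of the differences are independent and symmetric, as in Efron (1969). By Hoeffding's inequality, (2) holds with probability at most $2e^{-6\ell}$. Summing over $k$ and $d$ gives at most $2n^2e^{-6\ell}\le J^{-3}$.

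*Condition (b) of the lemma.* Let $p_\theta$ be the null density of the responses, where $\theta=(\beta^0,\sigma)$. Suppose that
$$\sup_\theta\Big\|p_\theta-\sum_{j\le J}t_j(\theta)v_j\Big\|_{L^1}\le\delta'\tag{7}$$
for some real functions $t_j$ and some $v_j\in L^1$. If $\int t_j\,d\nu=0$ for all $j$, then $\|v_\nu\|_{L^1}\le\delta'|\nu|$. Thus (b) holds with $\delta=J^3\delta'$.

To obtain (7), note that for complex $(\mu,\sigma)$ near $\mathbb R\times\Sigma$ the univariate normal density has $L^1$ norm
$$|\sigma|^{-1}(\operatorname{Re}\sigma^{-2})^{-1/2}\exp\Big\{\frac{(\operatorname{Im}\mu)^2}{2\operatorname{Re}\sigma^2}\Big\}.$$
So the density of $\mathcal N(\mu,\sigma^2I_n)$ is a holomorphic $L^1$-valued function of $(\mu,\sigma)$, of norm at most $C$, on the polydisc of radius $c/n$ about each point of $\mathbb R^n\times\Sigma$. We use piecewise Taylor expansions and Lemma 7.2(ii).

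Under (A3), divide $\Theta\times\Sigma$ into at most $\sqrt J$ cells of side at most $h=J^{-1/(3q+3)}$. On each cell, the coordinates of $(\mu,\sigma)$ vary by at most $Ch\le\sqrt h\,c/n$, because $\ell\ge C\log n$. Expand in these $n+1$ variables to degree
$$k=\lfloor c'\ell/\log(en/\ell)\rfloor.$$
For $c'$ small, there are at most $(3en/k)^k\le\sqrt J$ terms. Hence (7) holds with $\delta'=Ch^{k/2}$. The condition $\ell\ge C\log n$ makes $k$ larger than any prescribed constant. Therefore $J^3\delta'\le\exp\{-c\ell^2/\log(en/\ell)\}$.

Under (A4), $p_\theta$ is holomorphic and bounded in $\theta$ itself, on polydiscs of radius $c/n$. Use $Cn^{q+1}$ cells, each contained in the concentric polydisc of half that radius. Expand in $\theta$ to degree $k=\lfloor J^{1/(2q+3)}\rfloor$. The number of terms is at most $Cn^{q+1}(k+1)^{q+1}\le J$, and $\delta'=C2^{-k}$. Therefore $J^3\delta'\le\exp(-e^{c\ell})$.

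*The test.* With probability at least $1-5/J$, Lemma 7.3 gives a function $\phi\ge\phi_1:=(1-2/J)\phi_0$ with the level error stated in (i).

Toss a coin with success probability $1-2/J$, and follow $\tau_0$ in case of success. If there has been no alarm by the last observation, raise one then with probability $(\phi-\phi_1)/(1-\phi_1)$. The total alarm probability is $\phi$.

*The delay.* Apply Hoeffding's inequality to all windows of consecutive observations and to a $1/n$-net of $\Theta$. With probability at least $1-e^{-\ell}$, every sum of $f(x_i;\beta)$ over a window of any length $d$ is within $C'\sqrt{d\ell}$ of $d\,\mathbb Ef(X;\beta)$, for all $\beta$.

Fix such a design. Take $d$ as in (ii), so that $d\ge\ell$, and take $k=k^0+d$. By the normal and chi-square tail bounds, with probability at least $1-3e^{-\ell}$, the differences in (2) have a sum of modulus at least $d\Delta-C''\sqrt{d\ell}$ and a sum of squares at most $C''d$. Then (2) holds, since $d\Delta^2\ge C\ell$ with $C$ large. ∎

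**Proof of Theorem 4.2.** Put $y=(\mathbf Y-\bar Y\mathbf 1)/\sigma$. Under $H_0$, this vector is normal in the hyperplane $\mathbf 1^\perp$, with identity covariance. Its mean $u$ is the projection of $-z/\sigma$ on that hyperplane, where $z_i=e^{-b_2x_i}$. Write $\Gamma(b_2)=e^{-\|u\|^2/4}$.

*The initial test.* Let $d=\lfloor\min(m,T_m/2)\rfloor$ and
$$S=(2d)^{-1/2}\sum_{i=1}^d(y_{n-d+i}-y_i).$$
Given $y$, let $N_1$ and $N_2$ be independent Poisson variables with means $S^2/2$ and $(\|y\|^2-S^2)/2$. Put
$$\phi_0=\mathbb P(N_1\ge k_1,\ N_1+N_2\le k_2\mid y),\qquad k_1=\lceil c_1n\rceil,\quad k_2=\lceil C_1n\rceil.$$

Take $c_1$ small and $C_1$ large, and apply the uniform law of large numbers to $f$ and $f^2$. For designs of probability tending to one, the event $\{S^2\ge4k_1,\ \|y\|^2\le k_2\}$ then has conditional probability tending to one, uniformly over the changes considered. On this event $\phi_0\to1$ uniformly. It remains to apply Lemma 7.3.

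*Condition (a).* Put $\epsilon=k_1/(e^2k_2)$. Under a random permutation, the sign argument of the preceding proof gives $S^2\le\epsilon\|y\|^2$, except with probability $2e^{-\epsilon d/2}$. Given $N_1+N_2$, the variable $N_1$ is binomial with success probability $S^2/\|y\|^2$. So when $S^2\le\epsilon\|y\|^2$,
$$\phi_0\le\binom{k_2}{k_1}\epsilon^{k_1}\le e^{-k_1}.$$
The permutation average of $\phi_0$ is thus at most $e^{-c_2n}$. Take
$$t=e^{c_2n/80},\qquad J=\lceil t^{24}\rceil,\qquad\delta=\exp(-e^t).$$
Then (a) holds for $n$ large.

*Condition (b).* For every permutation $\omega$, the function $\phi_0\circ\omega$ is $e^{-\|y\|^2/2}$ times a polynomial of degree at most $2k_2$. Completing the square shows that its null expectation is $\Gamma(b_2)P_\omega(z)$, where $P_\omega$ is a polynomial of degree at most $2k_2$.

The growth bound of Lemma 7.1, which holds for any function bounded by $1$, gives $|P_\omega|\le e^{Cn}$ on the unit polydisc. There are at most $2^{n+2k_2}$ coefficients, so the sum of their moduli is at most $e^{C'n}$. For a design that is regular in the sense of Lemma 7.5, it follows that
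$$\Big|\int(\phi_0\circ\omega)\,v_\nu\Big|\le e^{C'n}\sup_{|\lambda|\le2k_2n}|L_\nu(\lambda)|,\qquad L_\nu(\lambda)=\int e^{-b_2\lambda}\,\Gamma(b_2)\,d\nu.\tag{8}$$

Let $\mathcal M_0$ consist of the $\nu$ for which $L_\nu$ has a zero of order at least $J$ at the origin. Its codimension is at most $J$. On $\mathcal M_0$, Lemma 7.5 bounds (8) by $e^{C'n}2^{-J/2}\|\nu\|_*\le J^{-3}\|\nu\|_*$. This is (b). Regular designs have probability tending to one, so Lemma 7.3 completes the proof. ∎

**Proof of Corollary 4.1.** The upper bounds follow from Theorem 4.1, with $\ell$ a small multiple of $n$, and from Theorem 4.2.

For the lower bound in (a), take $k=21n$ in Theorem 3.3 and consider the change from $b_{n,k}$ to $b_{n,k}-1$. For (b) and (c), apply Theorem 3.2 to one fixed change of size at least $\Delta_0$, with $k^0=1$. By the law of large numbers, its mean vector satisfies $\sum\mu_i^4\le Rn$ with probability tending to one, for a suitable $R$. ∎

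## 7. Appendix

### 7.1. Lemmas for Section 3

The two lemmas of this subsection are classical.

**Lemma 7.1.** *The function $\Phi$ is entire, and $|\Phi(\mu)|\le\exp\{\|\operatorname{Im}\mu\|^2/(2\sigma^2)\}$. For real $\mu$,*
$$\sum_a\sigma^{2|a|}\frac{(\partial^a\Phi(\mu))^2}{a!}\le1.$$

**Proof.** We have $|\phi-\alpha|\le1$, and the first bound is the $L^1$ norm of the normal density with complex mean $\mu$. The second is Bessel's inequality for the Hermite polynomials, since
$$\sigma^{|a|}\partial^a\Phi(\mu)=\mathbb E\big[(\phi(\mu+\varepsilon)-\alpha)\,He_a(\varepsilon/\sigma)\big].\qquad∎$$

**Lemma 7.2.** *(i) Let $U\subset\mathbb C$ be a bounded domain, $E\subset U$ a nondegenerate closed segment, and $K\subset U$ a compact set. There is $\vartheta\in(0,1)$ with the following property. If $g$ is holomorphic, $|g|\le M$ on $U$, and $|g|\le\delta M$ on $E$ with $\delta\le1$, then $|g|\le\delta^\vartheta M$ on $K$. The same $\vartheta$ works after a translation, rotation or dilation of the three sets.*

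*(ii) Let $F$ be holomorphic, with values in a Banach space, and bounded by $M$ on the polydisc of radius $\rho$ about $0$. If $\|z\|_\infty\le u\rho$ with $u\le1/2$, then $F(z)$ is within $Mu^D$ of its Taylor polynomial of total degree $D$.*

**Proof.** Part (i) is the two-constants theorem (Ransford, 1995, Section 4.3). For (ii), apply Cauchy's inequalities to $\zeta\mapsto F(\zeta z)$. The homogeneous part of degree $j$ is bounded by $Mu^j$, and we sum over $j>D$. ∎

### 7.2. Lemmas for Section 4

Let $\mathcal M$ be the space of finitely supported real signed measures $\nu$ on $\Theta\times\Sigma$, and let $|\nu|$ be the total variation. For a design $\mathbf x$ and $\delta>0$, put
$$v_\nu=\int p_\theta\,d\nu(\theta),\qquad\|\nu\|_*=\|v_\nu\|_{L^1}+\delta|\nu|.$$
The next lemma turns a test that rarely rejects under permutations into a nearly similar test given the design.

**Lemma 7.3.** *Let $J>\max(2,1/\alpha)$, let $\phi_0:\mathbb R^n\to[0,1]$ be measurable, and let $\mathcal X$ be a measurable set of designs that is invariant under permutations. Assume the following.*

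*(a) For every $\mathbf y$, the average of $\phi_0(\omega\mathbf y)$ over all permutations $\omega$ is at most $J^{-3}$.*

*(b) For each $\mathbf x\in\mathcal X$ there is a subspace $\mathcal M_0\subset\mathcal M$, of codimension at most $J$, such that $|\int(\phi_0\circ\omega)v_\nu|\le J^{-3}\|\nu\|_*$ for all $\nu\in\mathcal M_0$ and all $\omega$.*

*Then, with probability at least $\mathbb P(\mathcal X)-5/J$, there is a function $\phi$ with $(1-2/J)\phi_0\le\phi\le1$ and level error at most $\delta$.*

**Proof.** Let $Q(\mathbf x)$ be the norm of the functional $\nu\mapsto\int\phi_0v_\nu$ on $(\mathcal M,\|\cdot\|_*)$. It is a supremum of continuous functions of $\mathbf x$, hence measurable. Permuting the design permutes the coordinates of the null densities. So $Q(\omega\mathbf x)$ is the norm of $\nu\mapsto\int(\phi_0\circ\omega)v_\nu$, computed at the design $\mathbf x$.

Fix $\mathbf x\in\mathcal X$. We may replace $\mathcal M_0$ by its closure. By Auerbach's lemma, the finite-dimensional space $\mathcal M/\mathcal M_0$ has a basis of unit vectors whose coordinate functionals have norm one. Lift this basis to measures $\nu_j$ with $\|\nu_j\|_*\le2$.

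Every $\nu$ with $\|\nu\|_*\le1$ can then be written $\sum_jt_j\nu_j+\nu_0$, where $|t_j|\le1$, $\nu_0\in\mathcal M_0$ and $\|\nu_0\|_*\le3J$. By (b),
$$Q(\omega\mathbf x)\le\sum_j\int(\phi_0\circ\omega)\,|v_{\nu_j}|+3J^{-2}.$$
By (a), the average of the right side over $\omega$ is at most $5J^{-2}$. The regressors are exchangeable, so Markov's inequality gives $Q\le1/J$ with probability at least $\mathbb P(\mathcal X)-5/J$.

Fix a design with $Q\le1/J$. The map $\nu\mapsto(v_\nu,\delta\nu)$ is an isometry from $\mathcal M$ into $L^1\oplus_1\ell^1(\Theta\times\Sigma)$. By the Hahn–Banach theorem, there are functions $\psi$ and $g$, both bounded by $1/J$, such that
$$\int\phi_0\,p_\theta=\int\psi\,p_\theta+\delta\,g(\theta)\qquad\text{for all }\theta.$$
The function
$$\phi=\alpha+(1-\alpha)\,\frac{\phi_0-\psi}{1+1/J}$$
has the required properties. ∎

The last two lemmas use the notations $y$, $u$, $z$, $\Gamma$ and $L_\nu$ from the proof of Theorem 4.2. The first is an instance of the differential operator method of Wijsman (1958).

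**Lemma 7.4.** *Let $P(z)$ be a product of $D\ge1$ differences $z_i-z_j$. There is a statistic $\psi$ with $|\psi|\le C^n(CD)^D$ whose null expectation is $\Gamma(b_2)P(z)$ for all parameters.*

**Proof.** Write $P(z)=\prod_{l\le D}(a_l\cdot u)$, where $a_l\in\mathbf 1^\perp$ and $\|a_l\|=\sqrt2\sigma$. Put
$$\psi(y)=2^{(n-1)/2}e^{\|y\|^2/2}\prod_{l\le D}(-a_l\cdot\nabla)\,e^{-\|y\|^2}.$$
Integration by parts gives the expectation.

For the bound, let $w=\sum_l\zeta_la_l$ with complex $|\zeta_l|\le1/(\sqrt2\sigma D)$. Then $\|w\|\le1$, and
$$\big|e^{-(y+w)\cdot(y+w)}\big|\le e^{-\|y\|^2+2\|y\|+1}\le e^{3-\|y\|^2/2}.$$
Cauchy's inequality in the variables $\zeta_l$ completes the proof. ∎

Call a design *regular* if $\max_i|x_i|\le n$ and each of the sets $\{x_i\}$ and $\{-x_i\}$ contains positive numbers $\xi_1,\xi_2,\xi_3$ such that
$$\xi_1+\frac1n\le\xi_2\le\xi_3,\qquad\operatorname{dist}\Big(j\frac{\xi_3}{\xi_2},\mathbb Z\Big)\ge\frac1{nj^2}\quad\text{for all integers }j\ge1.$$
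This property is invariant under permutations. Under (A6) its probability tends to one. Indeed, by the Borel–Cantelli lemma, $\inf_jj^2\operatorname{dist}(j\xi,\mathbb Z)>0$ for almost every $\xi$. We may therefore use the first three positive and the first three negative terms of $X_1,X_2,\dots$.

The next lemma is where both signs are needed. Its harmonic majorant is a standard tool in weighted approximation (Koosis, 1988).

**Lemma 7.5.** *Let $n$ be large, $t\ge n^2$, $\delta=\exp(-e^t)$ and $J=\lceil t^{24}\rceil$, and let the design be regular. If $L_\nu$ has a zero of order at least $J$ at $0$, then*
$$\sup_{|\lambda|\le t^{20}}|L_\nu(\lambda)|\le2^{-J/2}\|\nu\|_*.$$

**Proof.** Assume $\|\nu\|_*=1$. Write $L=L_\nu$, $K=e^t$ and $\Lambda=t^{20}$, and let $\bar b$ be the maximum of $b_2$ on $\Theta$. Since $|\nu|\le e^K$,
$$|L(\zeta)|\le e^{K+\bar b|\zeta|},\qquad\zeta\in\mathbb C.\tag{9}$$
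Put
$$M=\max\Big(1,\ \sup_{\lambda\in\mathbb R}|L(\lambda)|e^{-t^2|\lambda|}\Big).$$

*Step 1: a bound off the real axis.* On the upper half of the disc $|\zeta|\le2K$, consider the harmonic function
$$h(\zeta)=\frac2\pi\operatorname{Im}\Big(\zeta\log\frac{2eK\mathrm i}\zeta\Big)=\frac2\pi\Big[\operatorname{Im}\zeta\,\log\frac{2eK}{|\zeta|}+\operatorname{Re}\zeta\,\Big(\frac\pi2-\arg\zeta\Big)\Big].$$
It equals $|\zeta|$ on the real axis. It is at least $K$ on the semicircle, because $\cos v+v\sin v\ge1$ for $|v|\le\pi/2$.

By (9) and the definition of $M$, we have $\log|L|\le\log M+t^2h$ on the boundary of the half-disc, hence also inside. Since $L$ is real on the real axis,
$$|L(\zeta)|\le M\exp\Big\{t^2|\operatorname{Re}\zeta|+t^2|\operatorname{Im}\zeta|\log\frac{2eK}{|\zeta|}\Big\},\qquad0<|\zeta|\le2K.\tag{10}$$
On the circle $|\zeta|=2\Lambda$, this is at most $M\exp(4t^{23})$. The zero of order $J$ and Schwarz's lemma give
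$$\sup_{|\lambda|\le\Lambda}|L(\lambda)|\le2^{-J/2}M.\tag{11}$$

It remains to prove that $M=1$. Suppose $M>1$. By (9) and (11), the supremum defining $M$ is attained at a point $\lambda^*$ with $\Lambda<|\lambda^*|\le K$. We treat $\lambda^*>0$. The other case is the same, using the three negative regressors.

*Step 2: a nearby frequency.* Put $\xi=\xi_3/\xi_2$ and $Q=\lceil t^6\rceil$. By Dirichlet's approximation theorem and regularity, some positive integer $j_0\le Q$ satisfies
$$\frac1{nQ^2}\le\operatorname{dist}(j_0\xi,\mathbb Z)\le\frac1Q.$$
Hence the numbers $k\xi$, $0\le k\le nQ^3$, come within $1/Q$ of every point modulo $1$. So there are integers $j$ and $k$, with $k$ in this range, such that $\lambda'=j\xi_2+k\xi_3$ satisfies
$$|\lambda'-\lambda^*|\le n/Q\le t^{-5}.$$
We have $j\ge0$, because $\lambda^*>\Lambda>n^2Q^3+1$.

By (10), $|L(\zeta)|\le2|L(\lambda^*)|$ for $|\zeta-\lambda^*|\le t^{-4}$. Schwarz's lemma gives $|L(\lambda')-L(\lambda^*)|\le3|L(\lambda^*)|/t$. Therefore
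$$|L(\lambda')|\ge\tfrac12Me^{t^2\lambda'}.\tag{12}$$

*Step 3: contradiction.* Apply Lemma 7.4 to the product
$$(e^{-b_2\xi_2}-e^{-b_2\xi_1})^j\,(e^{-b_2\xi_3}-e^{-b_2\xi_1})^k.$$
It has $D=j+k\le n\lambda'\le2nK$ factors. Since $\|v_\nu\|_{L^1}\le1$, its integral against $\Gamma\,d\nu$ has modulus at most $C^n(CD)^D\le e^{3nt\lambda'}$.

Expand the product. One term is $e^{-b_2\lambda'}$. For each $l\ge1$, there are $\binom Dl$ terms containing $l$ factors $e^{-b_2\xi_1}$. Each of them is $\pm e^{-b_2\lambda}$ with $0\le\lambda\le\lambda'-l/n$. By the definition of $M$,
$$|L(\lambda')|\le e^{3nt\lambda'}+Me^{t^2\lambda'}\big[(1+e^{-t^2/n})^D-1\big].$$
Since $t\ge n^2$ and $D\le2ne^t$, the right side is less than $\frac12Me^{t^2\lambda'}$ for $n$ large. This contradicts (12). Hence $M=1$, and (11) proves the lemma. ∎

## References

Aue, A., Kirch, C. (2024). The state of cumulative sum sequential changepoint testing 70 years after Page. *Biometrika* 111.

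Bastian, P., Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

Bastian, P., Kutta, T., Langer, S. (2026). Sequential monitoring of concept drift with neural networks. arXiv:2612.01521.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83.

Brown, R.L., Durbin, J., Evans, J.M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* 37.

Chu, C.-S.J., Stinchcombe, M., White, H. (1996). Monitoring structural change. *Econometrica* 64.

Ciuperca, G. (2013). Two tests for sequential detection of a change-point in a nonlinear model. *J. Statist. Plann. Inference* 143 (arXiv, June 2012).

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Horváth, L., Hušková, M., Kokoszka, P., Steinebach, J. (2004). Monitoring changes in linear models. *J. Statist. Plann. Inference* 126.

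Hušková, M., Kirch, C. (2012). Bootstrapping sequential change-point tests for linear regression. *Metrika* 75.

Kagan, A.M., Malinovsky, Y. (2013). On the Nile problem by Sir Ronald Fisher. arXiv:1302.0924.

Kirch, C., Tadjuidje Kamgaing, J. (2015). On the use of estimating functions in monitoring time series for change points. *J. Statist. Plann. Inference* 161.

Kleitman, D.J., Spencer, J. (1973). Families of k-independent sets. *Discrete Math.* 6.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Linnik, Yu.V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Messig, M.A., Strawderman, W.E. (1993). Minimal sufficiency and completeness for dichotomous quantal response models. *Ann. Statist.* 21.

Moreira, M.J., Mourão, R. (2016). A critical value function approach, with an application to persistent time-series. arXiv:1606.03496.

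Perlman, M.D., Wu, L. (1999). The Emperor's new tests. *Statist. Sci.* 14.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

van Garderen, K.J., van Giersbergen, N. (2021). A nearly similar powerful test for mediation. arXiv:2012.11342.

Wijsman, R.A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29.

Yu, Y., Madrid Padilla, O.H., Wang, D., Rinaldo, A. (2023). A note on online change point detection. *Sequential Anal.* 42.
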